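# At What Sample Size Do Trained Neural Networks Overtake Kernel Methods?

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of kernel ridge regression (KRR) in the spiked covariates model is known exactly. It is a staircase, with steps at the integer powers of an effective dimension $d_{\rm eff}$. For trained neural networks in the same model, only bounds are known. What does a trained network predict, and how many samples does it need to overtake the kernel?

We answer both questions for two-layer ReLU networks trained to global optimality with weight decay, including minimum-norm interpolation. The results cover general targets, every polynomial spike strength at which $d_{\rm eff}$ dominates the signal dimension, and sample sizes $n$ that are small compared with the ambient dimension. The network converges to a deterministic predictor, given by a convex problem on the signal space in which the noise covariates enter only through $n/d_{\rm eff}$. The interpolating network is never worse than the KRR staircase. It is strictly better when the residual of KRR leaves an explicit convex set, and this criterion is sharp in the leading constant of $n$. For quadratic targets of growing rank we obtain the whole learning curve explicitly.

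For larger samples and general high-dimensional covariates, we show that a network matches KRR at the cost of a polylogarithmic factor in the sample size.

## 1 Introduction

Suppose that $n$ independent pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ are observed, and that a predictor is judged by its test error $R(f)=\mathbb E(y-f(x))^2$. We compare two ways of producing $f$. The first fits a two-layer network
$$f_\theta(x)=c+\sum_{j=1}^N a_j\,\sigma(\langle w_j,x\rangle+b_j),\qquad \sigma(t)=\max(t,0),\tag{1}$$
with weight decay on both layers. The second is KRR with an inner-product kernel. Such kernels describe wide networks in the lazy regime [JGH18].

Ghorbani, Mei, Misiakiewicz and Montanari [GMMM20] introduced the spiked covariates model to understand when the first method beats the second. The label depends on a low-dimensional signal, which is accompanied by many weak noise coordinates. They determined the test error of KRR for every target. For networks they bounded only the approximation error, so their comparison of test errors rested on simulations. They also observed that networks deteriorate more slowly than kernels as the spike weakens, and left this open.

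Later work gave sufficient sample sizes for networks under spiked covariance, for targets that depend on finitely many directions [BES+23, MWSE23, MWE24]. Lower bounds for norm-minimizing networks are known for particular targets [AHS23, POW+24]. Exact test errors of fully trained wide networks have been computed for quadratic activations [ETZK25, MBB26, GTX+26]. None of these results is a counterpart of the kernel formula for a ReLU network and a general target.

Can one compute the test error of the trained network itself?

### 1.1 Overview

We do so for $n=o(d)$. The computation rests on two observations.

*(1) Noise covariates act as private offsets.* The noise parts of the training points are nearly orthogonal. A neuron can therefore shift its preactivation separately at each training point, at a quadratic price, without affecting fresh points. Training becomes a problem on the signal space, in which the same neurons both represent the target and memorize what they miss.

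*(2) Optimal networks cannot disagree.* This problem is convex but not strictly convex, so its value need not determine the predictor. However, two optimal networks cannot err on opposite sides of the same label: their offsets would push in opposite directions, and their average could do the same work more cheaply. With label noise, this forces the predictions to coincide.

The resulting formula (Theorem 1) yields a sharp criterion for beating KRR (Theorem 2). As an illustration, take a normalized sum of $m\to\infty$ products of disjoint pairs of signal coordinates, with label noise of variance $\tau^2$. KRR needs about $d_{\rm eff}^2$ samples to learn anything. The network starts to learn at
$$n=(4c_*+o(1))\,(1+\tau^2)\,m\,d_{\rm eff},\qquad c_*=\min_b\frac{1-\Phi(b)}{\varphi(b)^2}\approx2.47,\tag{2}$$
and no choice of weight decay starts earlier.

### 1.2 Notations and outline

We write $\varphi,\Phi$ for the standard Gaussian density and distribution function, $t_\pm=\max(\pm t,0)$, and $\mathbb S^{k-1}(r)$ for the sphere of radius $r$ in $\mathbb R^k$. Sample averages and norms are $\hat{\mathbb E}$ and $\|\cdot\|_n$. For a function that depends on the sample, $\mathbb E$ and $\|\cdot\|_{L^2}$ integrate over a fresh point only. All objects may depend on $d$. The abbreviation u.i. means uniformly integrable along this sequence, and $o_{\mathbb P}(1)$ denotes convergence to zero in probability.

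Section 2 states the results, and Section 3 relates them to earlier work. The proofs are in the appendices.

## 2 Rigorous results for trained networks

### 2.1 The model and the estimator

Fix $\eta\in(0,1)$ and let $d_0=\lfloor d^\eta\rfloor$. After a rotation and a change of scale, the model of [GMMM20] reads $x=(z,\zeta)$ and $y=f_*(z)+\tau G_0$, with independent
$$z\sim{\rm Unif}(\mathbb S^{d_0-1}(\sqrt{d_0})),\qquad \zeta\sim{\rm Unif}(\mathbb S^{d-d_0-1}(\sqrt{d_{\rm eff}})),\qquad G_0\sim\mathsf N(0,1).$$
Here $d_{\rm eff}=(d-d_0)d^{-\kappa}$, and $d^\kappa$ is the strength of the spike.

Through Section 2.4 we assume that $0<\kappa<1-\eta$, that $\tau>0$ is fixed, and that $f_*^2$ is u.i. The last condition holds, for example, for polynomials of bounded degree and norm. We take
$$n\to\infty,\qquad n=o(d),\qquad\text{and put}\quad\alpha:=n/d_{\rm eff}.$$
The ratio $\alpha$ may diverge: every scaling $n=d_{\rm eff}^s$ with $s<1/(1-\kappa)$ is allowed.

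Let $\mathsf P_{\le\ell}$ project onto polynomials of degree at most $\ell$, and put
$$R_\ell=\tau^2+\|f_*-\mathsf P_{\le\ell}f_*\|_{L^2}^2.$$
By [GMMM20, Theorem 1], KRR with a generic smooth kernel and bounded ridge has test error $R_\ell+o_{\mathbb P}(1)$ when $d_{\rm eff}^\ell\log d_{\rm eff}\ll n\le d_{\rm eff}^{\ell+1-\delta}$.

For $\lambda\ge0$, the training objective is
$$\hat J(\theta)=\frac1{2\lambda}\|y-f_\theta\|_n^2+\frac1{2\sqrt\alpha}\sum_j\big(a_j^2+\|w_j\|^2\big).\tag{3}$$
Biases are not penalized. At $\lambda=0$ the first term is read as the constraint that $f_\theta$ interpolates the data.

A *trained network* $\hat f_\lambda$ is any network whose objective is within a deterministic $o(1)$ of the infimum over all widths. By Carathéodory's theorem, width $n+1$ gives the same infimum.

### 2.2 An exact characterization of the trained network

An *offset network* has parameters $c$ and $(a_j,u_j,b_j,\xi_j)_{j\le N}$, where $u_j\in\mathbb R^{d_0}$ and $\xi_j$ is a square-integrable function of $(z,y)$. Its objective is
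$$J=\frac1{2\lambda}\mathbb E\Big(y-c-\sum_ja_j\sigma(\langle u_j,z\rangle+b_j+\xi_j)\Big)^2+\frac1{2\sqrt\alpha}\sum_j\big(a_j^2+\|u_j\|^2+\alpha\,\mathbb E\xi_j^2\big).\tag{4}$$
Its *signal part* $g(z)$ is its output with the offsets $\xi_j$ set to zero. Let $J_*$ be the infimum of $J$ over all widths.

The dual problem involves the function
$$\Psi(v,t):=\max_{\xi\in\mathbb R}\Big\{v\,\sigma(t+\xi)-\frac{\xi^2}2\Big\}=\begin{cases}(vt+v^2/2)_+,&v\ge0,\\[2pt] \big((t+v)_+^2-t_+^2\big)/2,&v<0,\end{cases}\tag{5}$$
and the convex set
$$K_\alpha=\Big\{v\in L^2(z,y):\ 2\,\mathbb E\,\Psi(\pm v,\langle u,z\rangle+b)\le1+\frac{\|u\|^2}\alpha\ \text{ for all }u,b\text{ and both signs}\Big\}.\tag{6}$$

**Theorem 1.** *Fix $\lambda\ge0$. Let $g$ be the signal part of any deterministic offset network with $J\le J_*+o(1)$. Every trained network $\hat f_\lambda=f_{\hat\theta}$ has the following properties.*

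*(a) $\hat J(\hat\theta)=J_*+o_{\mathbb P}(1)$, and*
$$J_*=\max_{v\in K_\alpha}\Big\{\mathbb E[vy]-\frac\lambda2\mathbb Ev^2\Big\}.\tag{7}$$

*(b) $\mathbb E\min\{1,|\hat f_\lambda(x)-g(z)|\}=o_{\mathbb P}(1)$.*

*(c) If $\alpha$ is bounded, or if (7) has maximizers with $v^2$ u.i., then $\|\hat f_\lambda-g\|_{L^2}=o_{\mathbb P}(1)$. In particular $R(\hat f_\lambda)=R(g)+o_{\mathbb P}(1)$.*

Part (b) always determines the test error of the network clipped at any fixed level. The proof also shows how to read the predictor from (7): $g(z)$ is the value of $y$ at which $v(z,y)$ changes sign. Parts (a) and (b) hold for general signal distributions (Appendix A).

For a given law of $(z,y)$, the limit depends on $(n,d,\kappa)$ only through $\alpha$. Lowering $\kappa$ by $s$ thus multiplies the sample size that the network needs by $d^s$, whatever the target. For KRR on a target of degree $\ell$ the factor is $d^{\ell s}$. Within our regime, this accounts for the different sensitivities observed in [GMMM20].

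### 2.3 A sharp criterion for outperforming kernels

Define the normalized residual of KRR, and its distance to $K_\alpha$, by
$$e=\frac{y-\mathsf P_{\le\ell}f_*}{\sqrt{R_\ell}},\qquad D(\alpha)=\inf_{v\in K_\alpha}\|e-v\|_{L^2}.$$
The function $D$ is nondecreasing.

**Theorem 2.** *Fix an integer $\ell\ge0$ and assume $n/d_{\rm eff}^\ell\to\infty$.*

*(a) The interpolating network satisfies $R(\hat f_0)\le\big(1-D(\alpha)^2/2\big)^2R_\ell+o_{\mathbb P}(1)$.*

*(b) If $D((1+\delta)\alpha)\to0$ for some fixed $\delta>0$, then $\inf_{\lambda\ge0}R(\hat f_\lambda)\ge R_\ell-o_{\mathbb P}(1)$.*

So the interpolating network is never above the KRR staircase, and it is strictly below once $D$ is bounded away from zero. With a fraction $\delta$ fewer samples, even weight decay tuned on the test set gains nothing. The proof also shows that the network learns every polynomial of degree $k$ once $n\ge d_{\rm eff}d_0^{k-1}(\log d)^{2k+1}$, whereas KRR needs about $d_{\rm eff}^k$ samples.

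For a fixed target the criterion becomes a finite-dimensional formula. Let $f_*(z)=h(z_1,\dots,z_k)$, with $h$ fixed, continuous, nonconstant and of polynomial growth. Assume that $\mathbb E[h(G)G]=0$ for $G\sim\mathsf N(0,I_k)$. Then KRR still has the trivial error $R_0+o_{\mathbb P}(1)$ at $n=d_{\rm eff}^{2-\delta}$, for small $\delta>0$. Let $\bar e$ be $h(G)+\tau G_0$, standardized to mean zero and variance one, and define
$$\frac1{\alpha_c}=\sup_{u\in\mathbb R^k\setminus\{0\},\ b\in\mathbb R,\ \pm}\ \frac{2\,\mathbb E\,\Psi(\pm\bar e,\langle u,G\rangle+b)-1}{\|u\|^2}.\tag{8}$$

**Corollary 1.** *We have $0<\alpha_c<\infty$. Suppose that $n/d_{\rm eff}$ converges.*

*If the limit is below $\alpha_c$, then $\inf_\lambda R(\hat f_\lambda)\ge R_0-o_{\mathbb P}(1)$.*

*If the limit is above $\alpha_c$, then $R(\hat f_0)\le R_0-c+o_{\mathbb P}(1)$ for some constant $c>0$.*

### 2.4 Quadratic targets

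For a symmetric matrix $A$, let $q_A(z)=\langle z,Az\rangle-{\rm Tr}A$, and let $\|A\|_*$ be its nuclear norm. For $B,S\ge0$ define
$$F(B,S)=\max_{(p,q)\in\mathcal C}(pB+qS),\qquad\mathcal C=\{p,q\ge0:\ p^2\varphi(b)^2+q^2\Phi(b)\le1\ \text{ for all }b\}.\tag{9}$$

**Theorem 3.** *Let $f_*=q_A$ with $\|A\|_F=O(1)$, and let $\alpha\to\infty$. Then $\|\hat f_0-q_{A_0}\|_{L^2}=o_{\mathbb P}(1)$, where $A_0$ is any minimizer of*
$$A'\ \mapsto\ F\Big(2\|A'\|_*/\sqrt\alpha,\ \sqrt{R(q_{A'})}\Big).\tag{10}$$

The matrix $A_0$ is obtained by soft-thresholding the eigenvalues of $A$, after a shift by a multiple of the identity.

For example, let $f_*=m^{-1/2}\sum_{j\le m}z_{2j-1}z_{2j}$, with $m\to\infty$ and $n/(m\,d_{\rm eff})\to\gamma\in(0,\infty)$. By symmetry and convexity we may take $A_0$ proportional to $A$. Hence
$$R(\hat f_0)\to\tau^2+(1-t_\gamma)^2,\qquad t_\gamma=\arg\min_{0\le t\le1}F\Big(\frac{2t}{\sqrt\gamma},\sqrt{\tau^2+(1-t)^2}\Big).$$
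We have $F(0,S)=S$, and the right derivative of $F$ in $B$ at $B=0$ is $\sqrt{c_*}$. So $t_\gamma>0$ exactly when $\gamma>4c_*(1+\tau^2)$, which is (2). Below this value, Step 2 of Appendix D verifies the hypothesis of Theorem 2(b), so no value of $\lambda$ helps.

### 2.5 Larger samples and general covariates

Outside the regime above we have no exact formula. The conclusion that networks keep up with kernels survives, up to logarithms.

Let $x$ have any distribution on the unit sphere, and let $y^2$ be u.i. Let $h(t)=\sum_jh_jt^j$ be a fixed non-polynomial function with summable coefficients $h_j\ge0$. This includes ReLU neural tangent kernels. Let $\hat f_{\rm KRR}$ be KRR with kernel $h(\langle x,x'\rangle)$, fitted on $m\to\infty$ samples with any nonnegative ridge.

**Theorem 4.** *Assume that $\mathbb E\langle x,x'\rangle^{2k}=o(m^{-2})$ for a fixed integer $k$, where $x'$ is an independent copy of $x$. Draw $n=\lceil m(\log m)^{2k+5}\rceil$ new samples, and let $\hat f$ minimize*
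$$\frac12\|y-f_\theta\|_n^2+\frac{(\log n)^2}{2\sqrt n}\sum_j(a_j^2+\|w_j\|^2)$$
*over all widths, up to $o(1)$. Then $R(\hat f)^{1/2}\le R(\hat f_{\rm KRR})^{1/2}+o_{\mathbb P}(1)$.*

After normalization, the spiked model satisfies this assumption for every $\kappa\ge0$ and every $m$ polynomial in $d$.

## 3 Discussion

For linear predictors and kernels, many weak coordinates act as an implicit ridge penalty [BLLT20, BMR21]. Shamir [Sha22] used a low-dimensional signal, joined to a nearly orthogonal remainder, to identify the population problem solved by minimum-norm linear predictors. This is the closest precursor of our reduction to offsets. Splitting neurons into signal and per-sample noise components is also standard in work on benign overfitting [CCBG22]. The convex view of infinite width is that of [Bac17], and the competition between fitting and memorizing drives the lower bounds of [AHS23, POW+24]. Our contribution is to solve this competition exactly, and to identify the predictor as well as the optimal value.

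Nuclear-norm shrinkage appears for quadratic activations in [ETZK25], where the network is a quadratic form by construction. In Theorem 3 it emerges from ReLU neurons. Montanari and Wang [MW26] study a different threshold for feature learning, produced by gradient descent dynamics when $n$ is proportional to $d$.

Theorem 4 rests on a representation of polynomials by networks whose weight does not depend on $d$ (Proposition 2). The classical inclusion of a random-features space in the space of networks [Bac17] loses a factor $\sqrt d$ in this normalization. Bubeck, Eldan, Lee and Mikulincer [BELM20] avoid this loss when memorizing points whose inner products are $\tilde O(d^{-1/2})$, and we borrow their use of complex weights. Lee [Lee26] gives related representations with bounds on the number of neurons. Our spectral splitting of the coefficient tensor removes all assumptions on the points.

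Two limitations should be stressed. First, the results concern approximate global minimizers. Gradient flow at infinite width can reach these under suitable conditions [CB18], but we prove nothing about the time or width it requires. Second, the exact formulas need $n=o(d)$. For larger $n$ the offsets are no longer free, and we do not claim that the same constants apply.

## Appendix A. General framework and auxiliary results

### A.1 Setup

Put $\varepsilon=(\log n)^{-2}$. Parts (a) and (b) of Theorem 1 use only the following properties of the i.i.d. sample.

1. $\|d_{\rm eff}^{-1}(\langle\zeta_i,\zeta_j\rangle)_{i,j\le n}-I\|_{\rm op}=o_{\mathbb P}(1)$, and $\alpha\|\mathbb E\zeta\zeta^{\mathsf T}\|_{\rm op}=o(1)$.
2. $\|z\|^2=O(\varepsilon^2d_{\rm eff})$ almost surely.
3. $y=f_*(z)+\tau G_0$, with $\tau>0$ fixed, $G_0$ standard Gaussian and independent of $z$, and $f_*^2$ u.i.

In the spiked model, the first quantity in property 1 is $O_{\mathbb P}(\sqrt{n/d})$ by the standard bounds on singular values of Gaussian matrices. The second equals $n/(d-d_0)$. Property 2 holds because $\kappa<1-\eta$.

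Replace $x$ by $\sqrt\alpha\,x$, multiply all weights by $\alpha^{-1/4}$, and multiply the $b_j$ and $\xi_j$ by $\alpha^{1/4}$. This preserves outputs and turns (3), (4) and (6) into their versions with $\alpha=1$. *In Appendices A and B we therefore take $\alpha=1$*, so that $d_{\rm eff}=n$ and $\|z\|=O(\varepsilon\sqrt n)$. We write $K=K_1$.

The maximum in (5) is attained at some $|\xi|\le|v|$, and $\Psi$ is $|v|$-Lipschitz in $t$. Moreover,
$$v\sigma(t)\le\Psi(v,t)\le v\sigma(t)+\tfrac12v^2\,\mathbf 1\{t>-|v|\},\tag{A.1}$$
with equality on the right if $|t|\ge|v|$.

### A.2 Duality

Lemmas 1 and 2 hold on any probability space, in particular on the sample. For $h\in L^2$, let $\mathcal N(h)$ be the infimum of the penalty in (4) over offset networks with output $h$. Rescaling each neuron shows that
$$\mathcal N(h)=\inf\sum_j|a_j|\big(\|u_j\|^2+\mathbb E\xi_j^2\big)^{1/2}.$$
Call $v$ a *$\Theta$-certificate* if
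$$\big|\mathbb E[v\,\sigma(\langle u,z\rangle+b+\xi)]\big|\le\Theta\big(\|u\|^2+\mathbb E\xi^2\big)^{1/2}\quad\text{for all }u,b,\xi.\tag{A.2}$$

**Lemma 1.** *(a) If $2\mathbb E\Psi(\pm v,\langle u,z\rangle+b)\le1+\|u\|^2+\gamma$ for all $\|u\|\le1$ and all $b$, then $v$ is a $(1+\gamma/2)$-certificate.*

*(b) $K$ is the set of $1$-certificates. Its elements satisfy $\mathbb Ev=0$ and $\|v\|_{L^2}\le1$.*

*(c) $\mathcal N(h)=\max_{v\in K}\mathbb E[vh]\le\|h\|_{L^2}$, and (7) holds.*

*Proof.* By (5), $\pm v\sigma(t+\xi)\le\Psi(\pm v,t)+\xi^2/2$. This gives (a) when $\|u\|^2+\mathbb E\xi^2=1$. The general case follows by homogeneity and continuity.

Conversely, if $\Theta=1$, the right side of (A.2) is at most $(1+\|u\|^2+\mathbb E\xi^2)/2$. Choosing the pointwise maximizer $\xi$ of (5) gives $v\in K$. Taking $u=0$, $\xi=0$, $b=1$ gives $\mathbb Ev=0$.

The functional $\mathcal N$ is a seminorm. The identity $h=\sigma(b+h)-b-\sigma((b+h)_-)$ gives $\mathcal N(h)\le\|h\|_{L^2}+\|(b+h)_-\|_{L^2}$, and the last term vanishes as $b\to\infty$. By (A.2),
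$$K=\{v:\mathbb E[vh]\le\mathcal N(h)\text{ for all }h\}.$$
Taking $h=v$ gives $\|v\|_{L^2}\le1$, and Hahn–Banach gives the formula for $\mathcal N$. Finally, $J_*=\inf_h\{\mathcal N(h)+\|y-h\|_{L^2}^2/2\lambda\}$, so (7) is Fenchel duality. ∎

**Lemma 2 (duality gap).** *Consider an offset network with objective $J<\infty$, signal part $g$, and residual $\Delta$ equal to $y$ minus its output. Put $L=\Delta^2/2\lambda+\frac12\sum_j\xi_j^2$, with the first term omitted if $\lambda=0$. Let $M\ge\lambda+\sum_ja_j^2$ be positive. Then*
$$(y-g)^2\le2ML.\tag{A.3}$$
*If $v$ is a $\Theta$-certificate with $\Theta\ge1$, then*
$$\mathbb E\Big[\Big(\frac{(y-g)^2}{2M}-v(y-g)\Big)_+\Big]\le\Theta J-\mathbb E[vy]+\frac\lambda2\mathbb Ev^2.\tag{A.4}$$

*Proof.* We have $|y-g|\le|\Delta|+\sum_j|a_j||\xi_j|$, and Cauchy–Schwarz gives (A.3).

For an event $E$, let $h$ be the output of the network with offsets $\xi_j\mathbf 1_{E^c}$. Then $y=h+\Delta\mathbf 1_{E^c}+(y-g)\mathbf 1_E$. By (A.2) and the AM–GM inequality,
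$$\mathbb E[vh]\le\frac\Theta2\sum_j\big(a_j^2+\|u_j\|^2+\mathbb E[\xi_j^2\mathbf 1_{E^c}]\big),\qquad\mathbb E[v\Delta\mathbf 1_{E^c}]\le\frac\lambda2\mathbb Ev^2+\frac1{2\lambda}\mathbb E[\Delta^2\mathbf 1_{E^c}].$$
Adding these gives
$$\mathbb E[vy]-\frac\lambda2\mathbb Ev^2\le\Theta J-\mathbb E\big[(L-v(y-g))\mathbf 1_E\big].$$
Now use (A.3), and take for $E$ the event on which the integrand in (A.4) is positive. ∎

### A.3 Passing between the sample and the population

For a network (1), write $w_j=(u_j,w_j')$ and call $g_\theta(z)=f_\theta(z,0)$ its signal part.

**Lemma 3.** *There is $\gamma=o(1)$ such that the following holds with probability tending to one. Every network equals, on the sample, an offset network with the same signal part and with penalty at most $1+\gamma$ times as large. The converse also holds. Moreover,*
$$\|f_\theta-g_\theta\|_{L^2}\le\gamma\sum_j(a_j^2+\|w_j\|^2).$$

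*Proof.* Let $Z$ have rows $\zeta_i$, so that $\|ZZ^{\mathsf T}/n-I\|_{\rm op}=o_{\mathbb P}(1)$. Take $\xi_j=Zw_j'$ in one direction, and $w_j'=Z^{\mathsf T}(ZZ^{\mathsf T})^{-1}\xi_j$ in the other. The last claim follows from $|f_\theta-g_\theta|\le\sum_j|a_j||\langle w_j',\zeta\rangle|$ and property 1. ∎

Let $\mathcal G(C)$ be the set of networks $g(z)$ with $\sum_j|a_j|\|u_j\|\le C$ and $|g(0)|\le C\varepsilon\sqrt n$. Its elements are bounded by $O(\varepsilon\sqrt n)$.

Suppose that $\lambda$ and the objective of an offset network are bounded, on the population or on the sample. Then (A.3) bounds the corresponding norm of $g$, while $|g-g(0)|=O(\varepsilon\sqrt n)$. Hence $g\in\mathcal G(C)$ for a constant $C$.

**Lemma 4.** *The following statements hold uniformly over $g\in\mathcal G(C)$. They use only the bound on $\|z\|$.*

*(a) If $\phi(t)=\phi(t;z,y)\in[0,1]$ is deterministic and $1$-Lipschitz in $t$, then $(\hat{\mathbb E}-\mathbb E)\phi(g)=o_{\mathbb P}(1)$.*

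*(b) If $h(z,y)$ is deterministic and $h^2$ is u.i., then $\|h-g\|_{L^2}\le\|h-g\|_n+o_{\mathbb P}(1)$.*

*Proof.* The function $(g-g(0))/C$ is an absolutely convex combination of functions $\sigma(\langle u,z\rangle+b)-\sigma(b)$ with $\|u\|=1$. Clipping $b$ at $\pm\sup\|z\|$ does not change these functions. By the contraction inequality, the worst-case Rademacher complexity $\mathfrak R_n$ of $\mathcal G(C)$ is $O(\varepsilon)$. Symmetrization and contraction give (a).

For (b) we use [SST10, Theorem 1]. If the squared loss is bounded by $B$ on a class, then with probability at least $1-1/n$ every member has
$$\text{risk}\le\hat r+C'\big(\omega\sqrt{\hat r}+\omega^2\big),\qquad\omega=\mathfrak R_n\log^{3/2}n+\sqrt{B\log n/n},$$
where $\hat r$ is its empirical risk. Clip $h$ at $\varepsilon\sqrt n$. By uniform integrability this changes $h$ by $o_{\mathbb P}(1)$ in both norms. Then $B=O(\varepsilon^2n)$, so $\omega\to0$. ∎

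**Lemma 5.** *Let $v\in K$ be deterministic. Put $T=\sqrt{\varepsilon n}$, $v'=v\mathbf 1\{|v|\le T\}$ and $\hat v=v'-\hat{\mathbb E}v'$. Then*
$$\hat{\mathbb E}v'=O_{\mathbb P}(1/T),\qquad\|\hat v\|_n\le\|v\|_{L^2}+o_{\mathbb P}(1),\qquad\hat{\mathbb E}[\hat vy]=\mathbb E[vy]+o_{\mathbb P}(1),$$
*and $\hat v$ is a $(1+o_{\mathbb P}(1))$-certificate on the sample.*

*Proof.* We have $\mathbb E|v-v'|\le1/T$, ${\rm Var}(\hat{\mathbb E}v')\le1/n$ and ${\rm Var}(\hat{\mathbb E}v'^2)\le\varepsilon$. This gives the first two claims. By Cauchy–Schwarz, $vy$ is u.i., which gives the third.

For the last claim we check Lemma 1(a). Let $\|u\|\le1$, so that $|\langle u,z\rangle|\le T$ for large $n$. Since $|\hat v|\le2T$ and $\hat{\mathbb E}\hat v=0$, the equality case of (A.1) shows that $\hat{\mathbb E}\Psi(\pm\hat v,\langle u,z\rangle+b)$ is constant on $b\ge3T$ and on $b\le-3T$. So assume $|b|\le3T$, and put
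$$H(v)=\Psi(\pm v,\langle u,z\rangle+b)\mp v\sigma(b).$$
The subtracted term has mean zero for $v$ on the population, and for $\hat v$ on the sample. It therefore suffices to bound $\hat{\mathbb E}H(\hat v)$ by $\mathbb EH(v)+o_{\mathbb P}(1)$, uniformly in $u,b$. We make three comparisons.

First, (5) gives $|H(v_1)-H(v_2)|\le|v_1-v_2|(\|z\|+|v_1|+|v_2|)$. Hence $\hat{\mathbb E}H(\hat v)\le\hat{\mathbb E}H(v')+O_{\mathbb P}(\sqrt\varepsilon)$.

Second, symmetrization and contraction, with Lipschitz constants $|v_i'|$, give
$$\mathbb E\sup_{u,b}\big|(\hat{\mathbb E}-\mathbb E)H(v')\big|\le\frac C{\sqrt n}\Big(\sup\|z\|+T+(\mathbb Ev'^4)^{1/2}\Big)=O(\sqrt\varepsilon).$$

Third, $H(0)=0$ and $H(v)\ge-|v|\,\|z\|$. Hence $\mathbb EH(v')\le\mathbb EH(v)+O(\sqrt\varepsilon)$. ∎

**Lemma 6.** *For fixed $\lambda$, $\inf\hat J\le J_*+o_{\mathbb P}(1)$. Also, any deterministic $h(z,y)$ with $h^2$ u.i. is interpolated on the sample by a network with penalty at most $\mathcal N(h)+o_{\mathbb P}(1)$.*

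*Proof.* Take an offset network with $J\le J_*+1/n$, and note that $J_*\le\|y\|_{L^2}$. With $L$ as in Lemma 2, the event $E=\{L>\varepsilon n\}$ has probability $O(1/\varepsilon n)$. The variance of $\hat{\mathbb E}[L\mathbf 1_{E^c}]$ is $O(\varepsilon)$, so this average is at most $\mathbb EL+o_{\mathbb P}(1)$.

Set the offsets to zero on $E$. Add two neurons with $u=0$ and $b=0$ that fit the positive and negative parts of $(y-g)\mathbf 1_E$. They cost at most $2\|(y-g)\mathbf 1_E\|_n$. This is $o_{\mathbb P}(1)$, because $y^2$ is u.i. and $|g|=O(\varepsilon\sqrt n)$. Lemma 3 turns the result into a network.

The second statement is the same argument with label $h$ and $\lambda=0$. ∎

## Appendix B. Proof of Theorem 1

The following statement will also be used for Theorem 3.

**Proposition 1.** *Let $v\in K$ be deterministic, with $\mathbb E[vy]-\frac\lambda2\mathbb Ev^2\ge J_*-o(1)$. Let $s=1$ where $v\ge0$ and $s=-1$ elsewhere, and put*
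$$\phi(t)=\min\{1,(s(t-y))_+\}.$$
*Let $g(z)$ be deterministic and bounded in $L^2$, with $\mathbb E\phi(g)\to0$. Then $\mathbb E\min\{1,|\hat f_\lambda-g|\}=o_{\mathbb P}(1)$. If $v^2$ and $g^2$ are u.i., then $\|\hat f_\lambda-g\|_{L^2}=o_{\mathbb P}(1)$.*

*Proof.* By Lemma 6 the objective of $\hat f_\lambda$ is bounded with high probability. So we may take $M$ constant, and the signal part $\hat g$ lies in $\mathcal G(C)$. By Lemma 3 it suffices to prove the claims for $\hat g$.

**Step 1. The gap vanishes.** Put $\Gamma=\big((y-\hat g)^2/2M-\hat v(y-\hat g)\big)_+$. Lemmas 2, 3 and 5 give
$$0\le\hat{\mathbb E}\Gamma\le\hat J(\hat\theta)-J_*+o_{\mathbb P}(1).\tag{B.1}$$
By Lemma 6, $\hat{\mathbb E}\Gamma=o_{\mathbb P}(1)$.

**Step 2. The network errs on the side prescribed by $v$.** Where $s(\hat g-y)>0$ we have $v'(y-\hat g)\le0$. At such points,
$$\frac{(y-\hat g)^2}{2M}\le\Gamma+|\hat{\mathbb E}v'|\,|y-\hat g|.$$
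Thus $\hat{\mathbb E}\phi(\hat g)=o_{\mathbb P}(1)$. Lemma 4(a) gives $\mathbb E\phi(\hat g)=o_{\mathbb P}(1)$.

**Step 3. Convergence in probability.** Fix $\delta\in(0,1)$ and $B>0$. Suppose that $|\hat g(z)-g(z)|>3\delta$ and $|g(z)-f_*(z)|\le B$. Given $z$, with probability at least $c(\delta,B,\tau)>0$ the label falls between $g(z)$ and $\hat g(z)$, at a distance from $g(z)$ in $[\delta,2\delta]$. In that case $\phi(g)+\phi(\hat g)\ge\delta$, whichever value $s$ takes. Therefore
$$\mathbb P_z(|\hat g-g|>3\delta)\le\frac C{B^2}+\frac{\mathbb E\phi(g)+\mathbb E\phi(\hat g)}{\delta\,c(\delta,B,\tau)}.$$
Let $d\to\infty$ and then $B\to\infty$.

**Step 4. Convergence in $L^2$.** The definition of $\Gamma$ implies
$$(y-\hat g)^2\le4M\Gamma+4M^2\hat v^2.\tag{B.2}$$
Hence $(\hat g-g)^2\le C\big(\Gamma+(\hat{\mathbb E}v')^2+Y\big)$, where $Y=v^2+y^2+g^2$ is deterministic and u.i. For any $\delta,B>0$,
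$$\|\hat g-g\|_n^2\le\delta^2+o_{\mathbb P}(1)+C\,\hat{\mathbb E}[Y\mathbf 1\{Y>B\}]+CB\,\hat{\mathbb E}\mathbf 1\{|\hat g-g|>\delta\}.$$
The last term is $o_{\mathbb P}(1)$ by Step 3 and Lemma 4(a). The preceding term has arbitrarily small mean for large $B$. So $\|\hat g-g\|_n=o_{\mathbb P}(1)$, and Lemma 4(b) concludes. ∎

*Proof of Theorem 1.* Let $v$ maximize (7). Part (a) follows from Lemma 1, Lemma 6 and (B.1).

Apply Lemma 2 on the population to the given offset network. It shows that $g$ is bounded in $L^2$ and that the left side of (A.4) tends to zero. As in Step 2, $\mathbb E\phi(g)\to0$, so Proposition 1 gives (b).

If $v^2$ is u.i., the population version of (B.2) shows that $g^2$ is u.i., and Proposition 1 gives (c).

If $\alpha$ is bounded, the rescaled signal satisfies $\|\langle u,z\rangle\|_{L^4}\le C\|u\|$. So $g-g(0)$ and $\hat g-\hat g(0)$ are bounded in $L^4$. Both $g$ and $\hat g$ are bounded in $L^2$, the latter by Lemma 4(b). Hence both are bounded in $L^4$, and (b) implies (c). ∎

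## Appendix C. Proofs of Theorem 2 and Corollary 1

We return to the original units. In these units, $\|u\|^2$ is replaced by $\|u\|^2/\alpha$ in $\mathcal N$, in (A.2) and in Lemma 1(a). We use two standard facts about the sphere. For unit $u$, $\mathbb P(\langle u,z\rangle>t)\le e^{-t^2/2}$ when $t\ge0$. For polynomials of bounded degree, the $L^4$ and $L^2$ norms are comparable.

**Lemma 7.** *Let $\alpha\ge3$ and $k\ge1$. For $\|u\|\le1$, and for every spherical harmonic $p$ of degree $k$,*
$$\mathcal N(\langle u,z\rangle^k)\le C_k\frac{\log^k\alpha}{\sqrt\alpha},\qquad\mathcal N(p)\le C_k\,d_0^{(k-1)/2}\,\frac{\log^k\alpha}{\sqrt\alpha}\,\|p\|_{L^2}.$$

*Proof.* For $k=1$ use $t=\sigma(t)-\sigma(-t)$. For $k\ge2$,
$$t^k=k(k-1)\int_0^\infty b^{k-2}\big[\sigma(t-b)+(-1)^k\sigma(-t-b)\big]\,db.\tag{C.1}$$
By Lemma 1(c), $\mathcal N(\sigma(\pm\langle u,z\rangle-b))\le\min(\alpha^{-1/2},2e^{-b^2/4})$. Integrating gives the first bound.

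Write $p=\langle T,z^{\otimes k}\rangle$ with $T$ symmetric and traceless, so that $\|T\|_F\le C_k\|p\|_{L^2}$. Expanding along the first $k-1$ indices expresses $p$ as a combination of products of $k$ unit linear forms. By Cauchy–Schwarz, its total weight is at most $d_0^{(k-1)/2}\|T\|_F$. Now apply the polarization identity, in which the $s_i$ are independent uniform signs:
$$t_1\cdots t_k=\frac{k^k}{k!}\,\mathbb E_s\Big[s_1\cdots s_k\Big(\frac1k\sum_is_it_i\Big)^k\Big].\tag{C.2}$$
This gives the second bound. ∎

*Proof of Theorem 2.* Put $p=\mathsf P_{\le\ell}f_*$ and $S=\sqrt{R_\ell}$. Constants are free, $\alpha\gg d_{\rm eff}^{\ell-1}$, and $d_0/d_{\rm eff}$ decays polynomially. So Lemma 7 gives $\mathcal N(p)\to0$. In the steps below, network weights are in the rescaled units of Appendix A.

**Step 1. Part (a).** Let $\lambda=0$. By (A.3), the AM–GM inequality and Lemma 3,
$$\|y-\hat g\|_n\le\Big(\sum_ja_j^2\Big)^{1/2}\Big(\sum_j\|\xi_j\|_n^2\Big)^{1/2}\le(1+o(1))\,\hat J(\hat\theta).$$
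Lemmas 3, 4(b) and 6 then give
$$R(\hat f_0)^{1/2}\le\mathcal N(y)+o_{\mathbb P}(1)\le S\,\mathcal N(e)+o_{\mathbb P}(1).$$
For every $v\in K_\alpha$,
$$\mathbb E[ve]=\tfrac12\big(\mathbb Ev^2+1-\|v-e\|_{L^2}^2\big)\le1-\tfrac12D(\alpha)^2.$$
This proves (a). Combining $\mathcal N(y)\le\tau+\mathcal N(f_*)$ with Lemma 7 gives the remark on polynomials after the theorem.

**Step 2. An upper bound for all $\lambda$.** Put $q=\min(1,S/\lambda)$ and $t=1-\lambda q/S\in[0,1]$. By Lemma 6, $p$ and $y-p$ are interpolated with penalties $o_{\mathbb P}(1)$ and at most $S+o_{\mathbb P}(1)$. Add $t$ times the second network to the first. Since $\lambda q^2\le S$, we obtain, uniformly in $\lambda$,
$$\inf\hat J\le tS+\frac{\lambda q^2}2+o_{\mathbb P}(1)=qS-\frac{\lambda q^2}2+o_{\mathbb P}(1).$$

**Step 3. Part (b).** Choose $v\in K_{(1+\delta)\alpha}$ with $\|v-e\|_{L^2}\to0$. Then $\mathbb E[vy]=S+o(1)$.

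View the trained network as acting on $\sqrt{1+\delta}\,z$, with weights $u_j/\sqrt{1+\delta}$. Apply Lemma 5 to this signal, and then Lemma 2 with certificate $q\hat v$. Dropping the nonnegative left side of (A.4), we get
$$qS-\frac{\lambda q^2}2-o_{\mathbb P}(1)\le\hat J(\hat\theta)-\frac\delta{2(1+\delta)}\sum_j\|u_j\|^2.$$
By Step 2, $\sum_j\|u_j\|^2=o_{\mathbb P}(1)$ and $\sum_ja_j^2=O_{\mathbb P}(1)$, uniformly in $\lambda$. Hence (A.2) gives $\mathbb E[v\hat g]\le\sum_j|a_j|\|u_j\|=o_{\mathbb P}(1)$. It follows that
$$\|y-\hat g\|_{L^2}\ge\mathbb E[v(y-\hat g)]\ge S-o_{\mathbb P}(1).$$
Lemma 3 replaces $\hat g$ by $\hat f_\lambda$. ∎

*Proof of Corollary 1.*

**Step 1. The Gaussian limit.** Take $\ell=0$ and fix $\alpha$. Let $\Theta_d\ge1$ be the least constant for which $e$ is a certificate. By rotation invariance, it suffices in (A.2) to consider $u$ supported on the first $k+1$ coordinates.

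Couple $z$ with a standard Gaussian vector by normalizing the latter. Then these $k+1$ coordinates converge in $L^2$ to Gaussian ones, and $e\to\bar e$ in $L^2$. Since $e$ is centered, we may subtract $\sigma(b)$ from the neuron in (A.2). When $\|u\|^2/\alpha+\mathbb E\xi^2\le1$, the result has norm at most $\sqrt\alpha+1$. Therefore $\Theta_d$ converges to its Gaussian analogue $\Theta$.

In the Gaussian problem, coordinate $k+1$ is independent of $(G,\bar e)$, and conditioning on it only shifts $b$. So by Lemma 1(b), $\Theta=1$ if and only if $\alpha\le\alpha_c$. Finally,
$$\frac{\Theta_d-1}{\sqrt\alpha+1}\le D(\alpha)\le1-\frac1{\Theta_d}.$$
The lower bound uses the same norm estimate, and the upper bound uses $e/\Theta_d\in K_\alpha$. Theorem 2 and the monotonicity of $D$ give both assertions about the test error.

**Step 2. $\alpha_c<\infty$.** ReLU neurons span a dense subspace of Gaussian $L^2$, so one of them is correlated with $\bar e$. Scaling it up makes the numerator of (8) positive, by (A.1).

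**Step 3. $\alpha_c>0$.** Formula (5) gives $2\Psi(v,t)\le2v\sigma(t)+v^2-(v_--t_+)_+^2$. Take $v=\pm\bar e$ and $t=\langle u,G\rangle+b$.

Since $v$ is orthogonal to affine functions, $\mathbb E[v\sigma(t)]=\mathbb E[v\sigma(-t)]$. Choose the version with nonpositive bias and apply Cauchy–Schwarz. This bounds the expectation by $\|u\|e^{-b^2/(4\|u\|^2)}$.

If $\|u\|\le1$, then on the event $\|G\|\le1$ we have $t\le|b|+1$. On that event the label noise makes $v\le-|b|-2$ with probability at least $ce^{-Cb^2}$. So the numerator of (8) is at most
$$2\|u\|e^{-b^2/(4\|u\|^2)}-c'e^{-Cb^2}.$$
This is negative for all $b$ once $\|u\|\le u_0$, a small constant. For other $u$ the numerator is at most $2\|u\|$. Hence $1/\alpha_c\le2/u_0$. ∎

## Appendix D. Proof of Theorem 3

**Step 1. Optimality conditions.** Write $A^\circ$ for the traceless part of $A$, and put $\omega=d_0/(d_0+2)$. On the sphere,
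$$q_A=q_{A^\circ},\qquad\mathbb E[q_Aq_{A'}]=2\omega\langle A^\circ,A'^\circ\rangle.$$
Let $(B,S)$ be the arguments of $F$ in (10) at $A_0$, and let $F_*=F(B,S)$.

Since $(\sqrt{c_*},1)\in\mathcal C$, we have $\sqrt{c_*}B+S\le F_*\le\|y\|_{L^2}$. So $B$, $S$ and $\|A_0^\circ\|_F$ are bounded. By convexity, the same inequality shows that $F$ is strictly increasing in $B$. Adding a multiple of the identity to $A_0$ leaves $S$ unchanged, so zero is a median of its eigenvalues. A mean is within one standard deviation of a median, hence $\|A_0\|_F\le\sqrt2\|A_0^\circ\|_F=O(1)$.

By the minimax theorem, some $(p,q)\in\mathcal C$ satisfies $F_*=pB+qS$ and
$$E:=\frac qS(A-A_0)^\circ\in\frac p{\omega\sqrt\alpha}\,\partial\|A_0\|_*.\tag{D.1}$$
This is the soft-thresholding condition. Here $q>0$, since otherwise (D.1) would force $F_*=pB=0$.

In this appendix, put $e=(y-q_{A_0})/S$ and $v=qe$. Then $v$ is $q_E$ plus independent noise, $e^2$ is u.i., and (D.1) gives
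$$\mathbb E[vy]=qS+2\omega\langle E,A_0\rangle=qS+pB=F_*.$$

**Step 2. $v$ is a $(1+o(1))$-certificate.** Let $u$ be a unit vector and $t=\langle u,z\rangle$. All errors in this step are uniform in $u$ and $b$. We have
$$\mathbb E[q_E\mid t]=\langle u,Eu\rangle\,\frac{d_0}{d_0-1}\,(t^2-1).$$
Gaussian coupling and integration by parts give $\mathbb E[(t^2-1)\sigma(t+b)]=\varphi(b)+o(1)$. Since $\|E\|_{\rm op}\le p/(\omega\sqrt\alpha)$, it follows that
$$\sqrt\alpha\,\big|\mathbb E[v\sigma(t+b)]\big|\le p\varphi(b)+o(1).$$

Next write $z=tu+\sqrt{1-t^2/d_0}\,z'$, where $z'\perp u$ has norm $\sqrt{d_0}$ and is independent of $t$. Expanding the quadratic form gives
$$\|\langle z,Ez\rangle-\langle z',Ez'\rangle\|_{L^2}\le C\|E\|_{\rm op}\to0.$$
So $v$ is within $o(1)$ in $L^2$ of a variable independent of $t$. As $v^2$ is u.i.,
$$\mathbb E\big[v^2\mathbf 1\{t+b>-\alpha^{-1/4}|v|\}\big]=q^2\Phi(b)+o(1).$$

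For $\beta\in[\alpha^{-1/4},1]$, (A.1) and the definition of $\mathcal C$ now give
$$2\mathbb E\Psi\big(\pm v,\beta\sqrt\alpha(t+b)\big)\le2\beta p\varphi(b)+q^2\Phi(b)+o(1)\le1+\beta^2+o(1).$$
For smaller $\beta$, and for a constant preactivation, (A.1) gives the bound $q^2+o(1)\le1+o(1)$. Lemma 1(a) proves the claim.

**Step 3. $J_*\le F_*+o(1)$.** Take $w\in K_\alpha$ with $\mathbb E[wy]=J_*$. Split $A_0=A_+-A_-$ into positive and negative parts, and put $B_\pm=2\,{\rm Tr}A_\pm/\sqrt\alpha$. Then
$$y=q_{A_+}-q_{A_-}+Se,\qquad B=B_++B_-.$$
It suffices to argue along subsequences on which all the scalars below converge, possibly to infinity. We treat $A_+$, and $A_-$ is identical.

If ${\rm Tr}A_+$ is bounded, then $\mathbb E[wq_{A_+}]\to0$ by the first bound of Lemma 7.

Otherwise put $\Sigma=A_+/{\rm Tr}A_+$ and draw $u\sim\mathsf N(0,\Sigma)$. For fixed $b$,
$$\mathbb E_u\sigma(\langle u,z\rangle+b)=\psi(1+q_\Sigma),\qquad\psi(r):=\mathbb E\sigma(\sqrt r\,G_0+b).$$
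The function $\psi$ is smooth near $1$, grows sublinearly, and has $\psi'(1)=\varphi(b)/2$. So its first-order remainder at $1$ is at most $C(r-1)^2$ for all $r\ge0$. Since $\|q_\Sigma\|_{L^4}=O(1/{\rm Tr}A_+)$,
$$\sqrt\alpha\,\mathbb E_u\sigma(\langle u,z\rangle+b)={\rm const}+\varphi(b)\frac{q_{A_+}}{B_+}+O_{L^2}\Big(\frac1{B_+{\rm Tr}A_+}\Big).\tag{D.2}$$
Averaging (A.2) over $u$, with $\xi=0$ and $b=0$, gives $|\mathbb E[wq_{A_+}]|\le CB_++o(1)$. So this term again vanishes if $B_+\to0$.

Suppose finally that $B_+$ has a positive limit. Put $p_+=\lim\mathbb E[wq_{A_+}]/B_+$ and $q'=\lim\mathbb E[we]$. For fixed $\beta>0$ and $\gamma\in\mathbb R$, consider the neuron
$$\sigma\big(\beta\sqrt\alpha(\langle u,z\rangle+b)+\xi_u\big),\qquad\xi_u=\gamma e\,\mathbf 1\{\langle u,z\rangle+b>0\}.$$
It differs from $\beta\sqrt\alpha\,\sigma(\langle u,z\rangle+b)+\xi_u$ by at most $|\gamma e|$, and only on an event of vanishing probability. Also $\mathbb P_u(\langle u,z\rangle+b>0)\to\Phi(b)$ in probability. Average (A.2) over $u$, using (D.2), Jensen's inequality and the uniform integrability of $e^2$. This gives
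$$\beta\varphi(b)p_++\gamma\Phi(b)q'\le\big(\beta^2+\gamma^2\Phi(b)\big)^{1/2},$$
and the same bound for the negative of the left side. Optimizing over $\beta$ and $\gamma$ yields $p_+^2\varphi(b)^2+q'^2\Phi(b)\le1$ for every $b$.

Set $p_\pm=0$ in the vanishing cases, and $p'=\max|p_\pm|$. Then $(p',|q'|)\in\mathcal C$, so
$$J_*\le p'B+|q'|S+o(1)\le F_*+o(1).$$

**Step 4. Conclusion.** By Steps 1–3, a multiple $v/(1+o(1))$ lies in $K_\alpha$ and has dual value at least $J_*-o(1)$. It has the sign of $y-q_{A_0}$, so $\phi(q_{A_0})=0$. Proposition 1 with $g=q_{A_0}$ proves the theorem. ∎

## Appendix E. Proof of Theorem 4

**Proposition 2.** *Let $x_1,\dots,x_n$ be any $n\ge3$ points in the unit ball of $\mathbb R^d$, and let $T$ be a symmetric tensor of order $k\ge1$. Some network equals $\langle T,x_i^{\otimes k}\rangle$ at every $x_i$ and has*
$$\sum_j|a_j|\|w_j\|\le C_k(\log n)^k\|T\|_F.$$

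*Proof.* The case $k=1$ is immediate, so let $k\ge2$. Projecting onto the span of the points and rescaling, we may assume $d\le n$ and $\|T\|_F=1$. Let $\nu(f)$ be the infimum of $\sum_j|a_j|\|w_j\|$ over networks equal to $f$ at the points. This is a seminorm on a finite-dimensional space, so Jensen's inequality applies to it.

**Step 1. Products of linear forms.** Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$, and put $[w]=\max_i|\langle w,x_i\rangle|$. If $w$ is real and $[w]\le1$, only $b\le1$ contributes to (C.1). Hence $\nu(\langle w,\cdot\rangle^k)\le2k\|w\|$.

For complex $w$ and $u$, apply (C.2) to the real and imaginary parts of $w/[w]$ and $u/[u]$. This gives
$$\nu\big({\rm Re}\,\langle w,\cdot\rangle^{k-1}\langle u,\cdot\rangle\big)\le C_k\big([w]^{k-1}\|u\|+[w]^{k-2}[u]\,\|w\|\big).\tag{E.1}$$
The bound is trivial if $[w]=0$ or $[u]=0$.

**Step 2. Spectral splitting.** Let $T(x)$ be the contraction of $T$ with one copy of $x$. The quadratic form $x\mapsto\|T(x)\|_F^2$ has trace one, so its $i$th largest eigenvalue is at most $1/i$. Let $P_l$ project onto its first $\min(2^l-1,d)$ eigenvectors, and put $\Pi_l=P_l-P_{l-1}$. Telescoping over $O(\log n)$ values of $l$,
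$$\langle T,x^{\otimes k}\rangle=k\sum_{l\ge1}\int_0^1\big\langle T(\Pi_lx),(A_{l,t}x)^{\otimes(k-1)}\big\rangle\,dt,\qquad A_{l,t}=P_{l-1}+t\Pi_l.$$

**Step 3. Each term is cheap.** Let $G$ be a standard complex Gaussian vector. Put $w=A_{l,t}G$, and define $u$ by
$$\langle u,x\rangle=\big\langle T(\Pi_lx),\bar G^{\otimes(k-1)}\big\rangle/(k-1)!.$$
By Wick's formula, the integrand in Step 2 equals $\mathbb E[\langle w,x\rangle^{k-1}\langle u,x\rangle]$. Moreover,
$$\mathbb E\|w\|^2\le2^l,\qquad\mathbb E|\langle w,x_i\rangle|^2\le1,\qquad\mathbb E\|u\|^2\le1,\qquad\mathbb E|\langle u,x_i\rangle|^2\le2^{1-l}.$$
Apply Gaussian hypercontractivity at an exponent of order $\log n$. In every fixed $L^r$ norm, this gives
$$[w]=O(\log^{1/2}n),\qquad[u]=O\big(2^{-l/2}\log^{(k-1)/2}n\big).$$
In (E.1), the factor $2^{-l/2}$ from $[u]$ cancels the factor $2^{l/2}$ from $\|w\|$. By Hölder's inequality, each integrand has $\nu\le C_k\log^{k-1}n$. Summing over $l$ proves the claim. ∎

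*Proof of Theorem 4.*

**Step 1. KRR is a polynomial with small coefficients.** Put $K_j=(\langle x_i,x_l\rangle^j)_{i,l\le m}$ and $H=\sum_jh_jK_j$. The moment assumption gives $\|K_j-I\|_F=o_{\mathbb P}(1)$ for $j\ge k$. So $H\succeq cI$ with high probability. The KRR coefficient vector $\beta$ therefore satisfies $\langle\beta,H\beta\rangle=O_{\mathbb P}(m)$, for any nonnegative ridge.

Write $\hat f_{\rm KRR}=\sum_j\langle T_j,x^{\otimes j}\rangle$ with $T_j=h_j\sum_i\beta_ix_i^{\otimes j}$. Then $\|T_j\|_F^2\le h_j\langle\beta,H\beta\rangle$.

The terms with $j\ge k$ have squared norm $O_{\mathbb P}(m)$ in the Hilbert space of the kernel $\sum_{j\ge k}h_j\langle x,x'\rangle^j$. The integral operator of this kernel has Hilbert–Schmidt norm $o(1/m)$. So these terms are $o_{\mathbb P}(1)$ in $L^2$. Let $p$ be the sum of the remaining terms, and note that $\|p\|_\infty=O_{\mathbb P}(\sqrt m)$.

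**Step 2. Comparison on the new sample.** Clipping $y$ at $\sqrt m$ changes it by $o_{\mathbb P}(1)$ in both norms. Since $m/n\to0$, Chebyshev's inequality then gives
$$\|y-p\|_n\le\|y-p\|_{L^2}+o_{\mathbb P}(1).$$
By Proposition 2, some network equals $p$ on the new sample and has penalty $O_{\mathbb P}(\sqrt{m/n}\,\log^{k+2}n)=o_{\mathbb P}(1)$. Hence $\|y-\hat f\|_n\le\|y-p\|_n+o_{\mathbb P}(1)$.

Comparison with the zero network shows that the objective of $\hat f$ is bounded. As a function of $z=\varepsilon\sqrt n\,x$, it therefore belongs to $\mathcal G(C)$. Lemma 4(b) gives $R(\hat f)^{1/2}\le\|y-\hat f\|_n+o_{\mathbb P}(1)$. Combining the last three bounds with Step 1 completes the proof. ∎
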